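# Three Measurements per Coefficient: The Sharp Threshold of Adaptive Sensing for Sparse and Compressible Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive hierarchical sensing ($K$-AHS) spends about $2\log_2(N/K)$ measurements on each of the $K$ coefficients it looks for. We determine how small this price can be. Measurements are exact real linear functionals, chosen adaptively, and the Euclidean error is compared with the best $k$-term error $\sigma_k$. For every $\varepsilon>0$, we give a randomized procedure with $(3+\varepsilon)k+(\ln N)^{O_\varepsilon(1)}$ measurements that attains error $O_\varepsilon(\sigma_k)$ on each fixed signal with probability at least $1-\varepsilon$. Conversely, let $\rho<3$ and let $k$ and $N/k$ be large. Then every adaptive procedure with $\rho k$ measurements exceeds $\sigma_k$ by a power of $N/k$ on some signal, with overwhelming probability. Stable recovery therefore has a sharp threshold at $3k$ measurements whenever $k=o(N)$ and $k$ grows faster than every power of $\ln N$. The earlier bounds were $\Omega(k+\log\log N)$ and $O(k\log\log(N/k))$.

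## I. Introduction

A signal whose energy lies in $k$ of its $N$ transform coefficients could be acquired with $k$ measurements if their positions were known. Every further measurement is the cost of finding them. Let $\sigma_k(a)$ be the Euclidean error of the best $k$-term approximation of a coefficient vector $a\in\mathbb R^N$. We call a randomized sensing procedure *stable* if, for each fixed $a$, its output satisfies

$$\|a-\hat a\|\le C\,\sigma_k(a)\tag{1}$$

with probability at least $2/3$, where $C$ depends on neither $k$ nor $N$. Non-adaptive Compressed Sensing needs $\Theta(k\log(N/k))$ measurements for this [2], [3].

Schütze, Barth and Martinetz [1] proposed $K$-AHS, which follows the $K$ strongest branches of a binary sensing tree and reads coefficients at its leaves. It takes at most $2K\log_2(N/K)$ measurements. Their guarantee requires that large coefficients do not cancel, and under power law decay it covers only the largest coefficient. Malloy and Nowak [4] analyzed a similar bisection under measurement noise. Both methods keep the logarithmic factor.

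Indyk, Price and Woodruff [5] observed that a search sees less noise as it narrows, so it can branch faster and faster. They obtained (1) with $O(k\log\log(N/k))$ measurements. Nakos et al. [6] improved the dependence on $C$ near $1$, and Kunsch and Wnuk [7] carried the approach over to the approximation of $\ell_p$ balls. The double logarithm remains in all of these bounds.

Arias-Castro, Candès and Davenport [8] and Price and Woodruff [9] proved lower bounds that combine to $\Omega(k+\log\log N)$. Kamath and Price [10] obtained stronger bounds for procedures with few rounds of adaptivity. For unrestricted procedures, these results leave open whether the cost per coefficient is bounded.

Wu and Verdú [11] studied random signals with a fixed fraction of non-zero entries. They showed that robustness to measurement noise sets in at one measurement per non-zero entry. Their robustness constants, however, depend on that fraction, so the result does not address $k/N\to0$.

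### A. Contribution and Structure of this Article

We show that the cost per coefficient is three, provided that $k=o(N)$ and $k$ is larger than every power of $\ln N$. Theorem 1 gives a stable procedure with $(3+\varepsilon)k$ measurements plus a polylogarithmic term, with no assumption on the signal. Theorem 2 shows that with $\rho k$ measurements, $\rho<3$, the factor $C$ must grow like a power of $N/k$.

The number three has a simple interpretation. Once a coefficient is isolated, it stands about $\sqrt{N/k}$ times above its share of the tail. A measurement that uses this whole range carries $\frac12\log_2(N/k)$ bits, which is half of a position. Two measurements thus pay for the position, and a third pays for the value.

The difficulty is that a search can use the whole range only when it is nearly finished. We therefore let searches at all depths share each measurement, at different amplitudes. When a coefficient has been read, we subtract it from the old measurements, which uncovers the weaker searches beneath it. We call this Superposed Hierarchical Sensing (SHS).

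Several ingredients are borrowed. The accelerating search comes from [5], the repeated passes with shrinking sparsity from [2], [5], and signed hashing from [12]. Superposition with successive cancellation goes back to Cover [13], and our staggered schedule resembles Foschini's diagonal layering [14]. The lower bound compares against an auxiliary output distribution, a standard device in channel coding [15].

Section II describes SHS, and Section III analyzes which coefficients it collects. Section IV proves both theorems and applies the first to the signal models of [1].

## II. The SHS Algorithm

### A. Prerequisite

As in [1], a known invertible transform maps the signal $x$ to $a=\Psi x$. Every linear functional of $a$ is a measurement of $x$, so we work with $a$ and measure errors there. Measurements are exact. To *collect* $a_i$ means to measure it by itself. Collected coefficients get weight zero in all later sensing vectors. We therefore always sense the *residual* $b$, which is $a$ with the collected entries set to zero.

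Fix $\eta\in(0,1/10]$. Choose an integer $s$ large in terms of $\eta$, then $\Lambda$ large in terms of $s$, and assume $N$ large in terms of all three. Inequalities between constants refer to this order of choice. Put

$$q=2s+12,\quad J=s^3,\quad A=\Lambda^{s^4},\quad A_j=A^{(1-s^{-2})^{-j}},\quad B_j=A_j^{1/s^2}\quad(j\ge0).$$

The $A_j$ will be amplitudes. Since $(1-s^{-2})^{-s}\le s/(s-1)$ and $(1-s^{-2})^{-J}\ge e^s$,

$$A_{j+1}=A_jB_{j+1},\qquad A_jB_j^4\le A_{j+s}\le A_jB_j^{s+2},\qquad B_{j+J}^{1/(4s)}\ge A_j^3.\tag{2}$$

The branching factors are $D_0=4^s$ and $D_j=\lceil B_j^{2s+6}\rceil$ for $j\ge1$. Let $R$ be the least positive multiple of $s$ with $D_{R-s+1}\ge N$. As $\ln D_j\ge e^{j/s^2}$, we have $2^R\le4^s(\ln N)^{s^2}$.

*Sparse fits.* For $D\ge s$, let $\Phi_D$ be the Vandermonde matrix with entries $(c/D)^r$, where $0\le r<2s$ and $1\le c\le D$. A *sparse fit* of $f$ is an $s$-sparse vector $\hat z$ minimizing $\|\Phi_D\hat z-f\|$. For every $s$-sparse $z'$ and every $z''$,

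$$\|\hat z-z'\|_\infty\le\kappa_D\big(\|z''\|+\|f-\Phi_D(z'+z'')\|\big),\qquad\kappa_D=(2D)^{2s+1}.\tag{3}$$

Indeed, Lagrange interpolation gives $\|u\|_\infty\le(2D)^{2s-1}\|\Phi_Du\|$ for $2s$-sparse $u$. Moreover, $\|\Phi_D(\hat z-z')\|\le2\|\Phi_Dz'-f\|$ and $\|\Phi_D\|\le\sqrt{2sD}$. We write $\kappa=\kappa_{D_0}$, $\Gamma=2^{s+3}\kappa$ and $\Gamma_N=2^{s+3}\kappa_N$. Note that $\Gamma$ does not depend on $\Lambda$.

*Effective sparsity.* For $t>0$ let

$$n(t)=\sum_i\chi(b_i/t),\qquad\chi(u)=1-e^{-u^2},\qquad\tfrac12\min(1,u^2)\le\chi(u)\le\min(1,u^2).\tag{4}$$

Its limit $n(0)$ is the number of non-zero entries of $b$.

**Lemma 1.** *With $O_\eta((\ln N)^3)$ measurements one obtains a function $\hat n$ that, with probability at least $1-1/N$, satisfies $n(t)\le\hat n(t)\le(1+\eta)n(t)+1$ for all $t>0$.*

*Proof.* Let $\zeta=\eta/100$. For each $p=2^{-l}$ with $0\le l\le\lceil\log_2N\rceil$, draw $O(\zeta^{-2}\ln N)$ copies of $Z=\sum_iX_ib_i^2$, where the $X_i$ are independent Poisson variables of mean $p$. Then $\mathbb Ee^{-Z/t^2}=e^{-pn(t)}$.

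Each copy is the squared norm of a known linear image of $b$. Hence $O(\zeta^{-2}\ln N)$ Gaussian measurements estimate it within a factor $1\pm\zeta$, which changes $e^{-Z/t^2}$ by at most $\zeta$. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the empirical distribution function of $m$ samples is uniformly within $\zeta$ of the true one, except with probability $2e^{-2m\zeta^2}$. The same accuracy then holds for the means of all monotone functions with values in $[0,1]$. With probability $1-1/N$ we thus obtain numbers $F_p(t)$ within $2\zeta$ of $e^{-pn(t)}$, for all $p$ and $t$.

Given $t$, take the largest $p$ with $F_p(t)\ge1/4$. The smallest $p$ qualifies, since $n(t)\le N$. Then $-p^{-1}\ln F_p(t)$ is within $10\zeta/p$ of $n(t)$. If $p<1$, then $e^{-2pn(t)}<1/e$, so $1/p\le2n(t)$. Hence $\hat n(t)=p^{-1}(10\zeta-\ln F_p(t))$ has the claimed property. ∎

### B. Sensing Trees

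A *shared sweep* has a threshold $t>0$ and a number $g\ge1$ of groups. Each index joins one of the groups $G=1,\dots,g$, independently and uniformly. Each group is measured once with independent standard Gaussian weights. Let $H$ be the larger of $t$ and the modulus of the result, and let $v$ be the restriction of $b/H$ to the group. Given the groups,

$$\mathbb P(\|v\|>F)\le1/F\qquad(F>0).\tag{5}$$

Each group is the root of a random tree. To *split* a node $U$ into $D$ cells, draw independent uniform labels $h(i)\in\{1,\dots,D\}$ and signs $\xi_i$ for $i\in U$, and put

$$U_c=\{i\in U:h(i)=c\},\qquad z_c=\sum_{i\in U_c}\xi_iv_i.$$

A group has *slots* $j=0,\dots,R$. In each slot it may issue one *request* $f\in\mathbb R^q$, whose entries are known linear functionals of $b$. It later receives an approximate *answer* $\tilde f$, as described in Section II-C.

*Root step, in slot $0$.* Split the group into $D_0$ cells. These splits are drawn at the start of the sweep. Request $\Phi_{D_0}z$, padded with zeros, and let $\hat z$ be a sparse fit of the first $2s$ entries of the answer. Start a *search* in every cell with

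$$|\hat z_c|>2^s\kappa t/H+\Lambda^{-7}.\tag{6}$$

There are at most $s$ searches. The $p$-th of them uses the slots $p,p+s,p+2s,\dots$

*Search step, in slot $j\ge1$.* A search at an empty node stops. A search at a one-element node collects that coefficient and ends. At any other node $U$, it proceeds as follows.

1. Split $U$ into $D_j$ cells, using an injective $h$ instead of a random one if $|U|\le D_j$. Draw independent standard Gaussian codewords $u_c\in\mathbb R^q$, and request $f=\sum_cz_cu_c$.
2. Say that $c$ *matches* a vector $w$ if $\operatorname{dist}(u_c,\mathbb Rw)\le\theta_j$, where $\theta_j=B_j^{-1+1/s}$. If some cell matches $\tilde f$, move to the first such cell.
3. Otherwise *repeat* the request, that is, measure $f$ exactly at the price of $q$ measurements. If $\|f\|\ge A_j^{-1}B_j^{-2}$ and some cell matches $f$, move to the first such cell. If not, stop.

By the choice of $R$, no search needs a slot beyond $R$.

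Once all searches of a group have ended, the group is *finished*. We then estimate each of its requests in the slots $j\ge1$. If the search collected the index $i$, the estimate is $\hat f=\xi_iv_iu_{h(i)}$, with the random choices of that step. Otherwise $\hat f=0$.

### C. Sensing Procedure

Write $f_{G,j}$ for the request of group $G$ in slot $j$. Absent requests and their estimates are zero. For $\tau=1-2^R,\dots,g-1$, in this order, we take the $q$ measurements

$$y_\tau=\sum_{j=0}^RA_j\,f_{\tau+2^{R-j},\,j},\tag{7}$$

which we call *frame* $\tau$. Thus $f_{G,j}$ lies in frame $\tau=G-2^{R-j}$. Its answer is

$$\tilde f_{G,j}=A_j^{-1}\Big(y_\tau-\sum_{l>j}A_l\,\hat f_{\tau+2^{R-l},\,l}\Big).\tag{8}$$

This schedule can be carried out, and every group $G$ finishes before frame $G$. To see this by induction, let $j<R$. The answer (8) needs only groups numbered at most $G-2^{R-j-1}$. They finish before frame $G-2^{R-j-1}$, which is the frame for slot $j+1$ of $G$. For $j=R$, the answer is available right after frame $G-1$.

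Very large coefficients are handled by a *direct sweep*, which has a threshold $t\ge0$ and $g$ random groups. For each group it measures $\Phi_Nz$, where $z_i=\xi_ib_i$ on the group and $z_i=0$ elsewhere. It then collects the support of a sparse fit. This takes at most $3sg$ measurements.

> **Algorithm 1: Superposed Hierarchical Sensing**
>
> For $l=0,1,\dots$, as long as $\eta^{2l}k\ge1$, run the following *pass* with $K=\lceil\eta^lk\rceil$.
>
> 1. Compute $\hat n$ by Lemma 1. Put $K'=(1+\eta)^2K+1$ and $t_*=\inf\{t>0:\hat n(t)\le K'\}$.
> 2. If $t_*=0$, run a direct sweep with $t=0$ and $g=\lceil(1+\eta)K'/s\rceil$, and end the pass.
> 3. Draw $\omega\in[0,1]$ and $\omega'\in[0,1/\eta]$ uniformly. Run a direct sweep with $t=t_*\Gamma_N^{\omega'}$ and $g=1+\lfloor(1+\eta)\hat n(t)/s\rfloor$.
> 4. Let $m_0=\lceil(1+1/\eta)\log_\Lambda\Gamma_N\rceil$. For $m=m_0,\dots,0$, recompute $\hat n$ for the current residual. Then run a shared sweep with $t=t_m=t_*A^2\Lambda^{m+\omega}$ and
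> $$g=1+\big\lfloor(1+\eta)\hat n(t)/s+s^{-6}\hat n(t/A^2)+s^2\hat n(\Lambda^4t)\big\rfloor.$$

### D. Signal Reconstruction

The output $\hat a$ consists of the collected coefficients and is zero elsewhere, and $\hat x=\Psi^{-1}\hat a$. As with $K$-AHS, every non-zero output entry has been measured individually.

## III. Sensing Quality

We first analyze one shared sweep, assuming

$$g\ge(1+\eta)n(t)/s,\qquad g\ge s^{-6}n(t/A^2),\qquad g\ge s^2n(\Lambda^4t).\tag{9}$$

### A. Good Groups

A group is *good* if the following conditions hold.

- **(G1)** At most $s$ of its entries $b_i$ exceed $st$ in modulus.
- **(G2)** Its other entries contribute a vector $z''$ with $H\|z''\|\le2^st$ to the root vector $z$.
- **(G3)** Its entries of modulus above $t/A^2$ lie in distinct root cells.
- **(G4)** Its entries of modulus at most $t/A^2$ have total energy at most $t^2/A^3$.

**Lemma 2.** *Each group is good with probability at least $1-s^{-20}$. This remains true if we condition on the group of one index $i$ with $|b_i|>st$. For (G1) and (G2), only the first inequality of (9) is needed.*

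*Proof.* At most $n(t)/(1-e^{-s^2})$ entries exceed $st$. The number of them in a given group, not counting $i$, is binomial with mean at most $(1-\eta/2)s$. By the Chernoff bound it reaches $s$ with probability at most $e^{-\eta^2s/8}$.

By (4), $\mathbb E\,H^2\|z''\|^2\le2s^2t^2n(t)/g\le2s^3t^2$. So (G2) fails with probability at most $2s^34^{-s}$.

At most $2s^6g$ entries exceed $t/A^2$. A union bound over pairs shows that (G3) fails with probability at most $4s^{12}/D_0$.

The energy in (G4) has mean at most $2s^6t^2/A^4$, so (G4) fails with probability at most $2s^6/A$. ∎

### B. A Single Search Step

The *leader* of a node $U$ is its index $i$ with the largest $|v_i|$, ties being broken by order. Put $\mu=|v_i|$ and $\nu(U)=\|v_U\|^2-\mu^2$, with $\nu(\emptyset)=0$. Note that $\sum_c\nu(U_c)\le\nu(U)$. Call a cell *minor* if $z_c^2\le\|z\|^2/2$.

The next lemma holds however badly the answer is corrupted. This is what prevents errors from spreading through the frames.

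**Lemma 3.** *Condition on the history before a search step at $U$ in slot $j$.*

*(i) Given also $h$ and $\xi$, each minor cell matches $f$ or $\tilde f$ with probability at most $1/(B_jD_j)$.*

*(ii) The next node $U'$, taken to be empty if the search stops, satisfies $\mathbb E\,\nu(U')\le17\nu(U)/D_j$.*

*Proof.* (i) Until the answer arrives, the codewords of this step affect the run only through the value of $f$ in (7). Condition on $f$ and on all random choices other than these codewords. This fixes $\tilde f$. The codeword of a minor cell is then Gaussian with covariance $(1-z_c^2/\|z\|^2)I\succeq I/2$, or $I$ if $z=0$.

Its projection onto any fixed hyperplane through the origin therefore has density at most $1$. So it matches a fixed vector with probability at most $(2\theta_j)^{q-1}$. Finally,

$$2(2\theta_j)^{q-1}\le2^qB_j^{-2s-8}\le1/(B_jD_j).$$

(ii) We may assume that $h$ is random and that $E=\|v_U\|^2>0$. For any set $W$, let $\Delta(W)=\sum v_i^2v_{i'}^2$, summed over ordered pairs of distinct indices in $W$. Then

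$$\|v_W\|^2\nu(W)\le\Delta(W)\le2\|v_W\|^2\nu(W).$$

By (i), moves to minor cells contribute at most $\nu(U)/D_j$ to the expectation. The variable $\|z\|^2$ has mean $E$ and variance $2\Delta(U)/D_j\le2E^2/D_j$. By Chebyshev's inequality, the event $\|z\|^2<E/2$ contributes at most $8\nu(U)/D_j$.

In the remaining case the chosen cell has $z_c^2\ge E/4$. This contributes at most

$$\frac4E\,\mathbb E\sum_cz_c^2\,\nu(U_c)\le\frac4E\,\mathbb E\sum_c\Delta(U_c)=\frac{4\Delta(U)}{ED_j}\le\frac{8\nu(U)}{D_j}.\qquad∎$$

Let $c^*=h(i)$ be the cell of the leader, and write $f=\xi_iv_iu_{c^*}+e$. Let $z^\circ$ be $z$ without the contribution of the leader. The step is *regular* if the following conditions hold.

- **(R1)** $\|e\|$ and $\|z^\circ\|$ are at most $A_j^{-1}B_j^{-5}$.
- **(R2)** $\|u_c\|\le B_j^{1/2}$ for all $c$, and $\|u_{c^*}\|\ge B_j^{-1/2}$.
- **(R3)** No minor cell matches $f$ or $\tilde f$.

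An answer in a slot $j\ge1$ is *accurate* if $\|\tilde f-f\|\le B_j^{-1+1/(2s)}$. In slot $0$ we require $\|\tilde f-f\|\le1/A$.

**Lemma 4.** *A regular step in slot $j$ has the following properties.*

*(a) If $\mu\ge A_j^{-1}B_j^{-4}$, the search either stops or moves to $c^*$.*

*(b) If $\mu\ge A_j^{-1}B_j^{-1}$, it moves to $c^*$.*

*(c) If $\mu<A_j^{-1}B_j^{-4}$ and the request is repeated, it stops.*

*(d) If $\mu\ge B_j^{-1/(4s)}$ and the answer is accurate, the request is not repeated.*

*Proof.* (a) By (R1), every cell $c\ne c^*$ has $|z_c|\le\mu/B_j<|z_{c^*}|$ and is therefore minor. Now apply (R3).

(b) We have $\operatorname{dist}(u_{c^*},\mathbb Rf)\le\|e\|/\mu\le\theta_j$ and $\|f\|\ge\mu B_j^{-1/2}-\|e\|\ge A_j^{-1}B_j^{-2}$. So the search does not stop, and (a) applies.

(c) Here $\|f\|\le\mu B_j^{1/2}+\|e\|<A_j^{-1}B_j^{-2}$.

(d) Here $\operatorname{dist}(u_{c^*},\mathbb R\tilde f)\le(\|e\|+\|\tilde f-f\|)/\mu\le2B_j^{-1+3/(4s)}\le\theta_j$. ∎

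### C. Interference between Searches

A *fault* is an irregular step or an inaccurate answer.

**Lemma 5.** *For each group $G$, also under the conditioning of Lemma 2,*

$$\sum_{j=0}^R(j+1)\,\mathbb P(G\text{ has a fault in slot }j)\le s^{-10}.$$

*Proof. Irregular steps.* Let $\mathcal G$ consist of the groups, their scales $H$ and their root splits. Let $\bar\nu$ be the largest value of $\nu$ on a root cell of $G$. Let $\nu_j$ be its value at the node of the step in slot $j$, or zero if there is no such step.

By (2), $17/D_j\le(A_j/A_{j+s})^{2+14/s^2}$ and $A_s^{2+14/s^2}\le A^3$. Iterating Lemma 3(ii) gives

$$\mathbb E[\nu_j\mid\mathcal G]\le\bar\nu A^3A_j^{-2}B_j^{-14}.$$

Given the history, $\|e\|^2$ and $\|z^\circ\|^2$ have means $q\nu_j$ and $\nu_j$. Given $\mathcal G$, condition (R1) therefore fails with probability at most $(q+1)\bar\nu A^3B_j^{-4}$.

In a good group, $\bar\nu\le A^{-3}$ by (G3), (G4) and $H\ge t$. In any group, (5) gives $\bar\nu\le B_j^2$ except with probability $1/B_j$, and $A^3\le B_j$ holds for $j\ge J$. Gaussian tail bounds show that (R2) fails with probability at most $2/B_j$. Lemma 3(i) gives the bound $1/B_j$ for (R3). Hence

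$$\mathbb P(G\text{ has an irregular step in a slot}\ge l)\le p_l,\qquad p_l=\sum_{j\ge l}\frac{q+5}{B_j}+s^{-20}\mathbf 1_{l<J}.\tag{10}$$

*Subtraction.* Suppose that all steps of a group in the slots $\ge l$ are regular, where $l\ge1$. We claim that its request in slot $l$ satisfies

$$A_l\|f-\hat f\|\le3B_l^{-1/2}.\tag{11}$$

If $\mu\ge A_l^{-1}B_l^{-1}$, Lemma 4(b) applies in this step and all later steps of the search. The leader is then collected, and $f-\hat f=e$. Otherwise $\|f\|+\|\hat f\|\le2\mu B_l^{1/2}+\|e\|$. Both cases give (11).

*Inaccurate answers.* By (7) and (8), with the group numbers suppressed,

$$A_j(\tilde f_j-f_j)=\sum_{l<j}A_lf_l+\sum_{l>j}A_l(f_l-\hat f_l).$$

By (10) and (11), the second sum has norm at most $\sum_l3B_l^{-1/2}\le1$, except with probability $\sum_{l>j}p_l$. This settles $j=0$, where the first sum is empty.

Given the groups and scales, every request has $\mathbb E\|f\|^2\le q\|v\|^2$. By (5), $\mathbb E\|v\|^{1/2}\le2$. Since the square root is subadditive,

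$$\mathbb E\Big\|\sum_{l<j}A_lf_l\Big\|^{1/2}\le2q^{1/4}\sum_{l<j}A_l^{1/2}\le4q^{1/4}A_{j-1}^{1/2}.$$

So the first sum exceeds $\frac12A_{j-1}B_j^{1/(2s)}$ in norm with probability at most $6qB_j^{-1/(4s)}$. Outside these two events the answer is accurate.

Altogether, a fault in slot $j$ has probability at most $6qB_j^{-1/(4s)}+\sum_{l\ge j}p_l$. In the weighted sum of the lemma, the indicator terms of (10) contribute at most $J^3s^{-20}=s^{-11}$. The other terms, summed over all $j\ge0$, tend to zero as $\Lambda\to\infty$, because $B_j$ grows doubly exponentially in $j$. ∎

### D. Sufficient Condition to Collect a Coefficient

Put $\delta=3s^{-2}$.

**Lemma 6.** *(i) A shared sweep satisfying (9) collects each index with $|b_i|\ge\Gamma t$ with probability at least $1-\delta$. It takes at most $(3s+13)g+q2^R+X$ measurements, where $X\ge0$ and $\mathbb EX\le g$.*

*(ii) A direct sweep with $g\ge(1+\eta)n(t)/s$ collects each non-zero $b_i$ with $|b_i|\ge\Gamma_Nt$ with probability at least $1-s^{-20}$.*

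*Proof.* (i) Consider a good group without faults, and put $z'=z-z''$ at its root. By (3),

$$\|\hat z-z'\|_\infty\le2^s\kappa t/H+\Lambda^{-7}/2.\tag{12}$$

By (6) and (G3), every search of this group starts with $\mu\ge\Lambda^{-7}/2\ge B_0^{-1/(4s)}$. By Lemma 4(b) and (d), it collects its leader without repeating a request.

*Collection.* Condition on the group of $i$. By (4) and (9), it contains another entry of modulus above $\Lambda^4t$ with probability at most $2s^{-2}$. The contribution of $i$ and of the entries of modulus at most $\Lambda^4t$ to the Gaussian measurement has second moment at most $2\Lambda^8b_i^2$. Thus $H\le\Lambda^6|b_i|$, except with probability $2s^{-2}+2\Lambda^{-4}$.

If the group is also good and without faults, (12) shows that the cell of $i$ passes the test (6). By (G3), $i$ is its leader, so $i$ is collected. Lemmas 2 and 5 bound the total failure probability by $\delta$.

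*Cost.* The scales take $g$ measurements, the frames at most $q(g+2^R)$, and collecting at most $sg$. Let $X$ be the cost of the repeats.

Call a repeat in slot $j$ *early* if the same search repeats again in a slot $\ge j+J$. We claim that an early repeat implies a fault of the group in some slot $\ge j$. Suppose that there is none. The search did not stop, so Lemma 4(c) gives $\mu\ge A_j^{-1}B_j^{-4}$. By Lemma 4(a), it keeps its leader in all later steps. By (2), $\mu\ge B_l^{-1/(4s)}$ for all $l\ge j+J$. Lemma 4(d) then excludes the later repeat, which proves the claim.

By Lemma 5, a group has at most $s^{-10}$ early repeats in expectation. Each search has at most $J$ other repeats. These occur only if the group is not good or has a fault, which has probability at most $2s^{-10}$. Hence $\mathbb EX\le gq(1+2sJ)s^{-10}\le g$.

(ii) The bounds for (G1) and (G2) in Lemma 2 apply with $H=1$, also when $t=0$. On these events, (3) gives $\|\hat z-z'\|_\infty\le2^s\kappa_Nt<|b_i|=|z'_i|$. So $\hat z_i\ne0$. ∎

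## IV. Sampling Complexity

### A. Three Measurements per Coefficient Suffice

Algorithm 1 uses Lemma 1 at most $O((\ln N)^2)$ times. In the analysis we replace any failed estimate by $n$ itself. This alters the run with probability at most $\eta$, and it ensures that Lemma 6 applies to every sweep.

**Lemma 7.** *Let $C_0=\Gamma A^2\Lambda/\sqrt\eta$. A pass started on $b$ collects each index with $|b_i|>C_0\sigma_K(b)/\sqrt K$ with probability at least $1-\delta$. It takes at most $3K+Y$ measurements, where $Y\ge0$ and*

$$\mathbb EY\le O(\eta K)+(\ln N)^{O_\eta(1)}.$$

*The first implied constant is absolute.*

*Proof.* Since $n(t)\le K+\sigma_K(b)^2/t^2$, we have $t_*\le\sigma_K(b)/\sqrt{\eta K}$. By continuity, $n(t_*)\le K'$. If $t_*=0$, both claims follow from Lemma 6(ii) and the cost $3sg$. Otherwise, the first claim follows from Lemma 6(i) for the last sweep, because $t_0\le A^2\Lambda t_*$.

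For the cost, let $W_1$ be the sum of $n(t)$ over all sweeps of the pass. Let $W_2$ and $W_3$ be the sums of $n(t/A^2)$ and $n(\Lambda^4t)$ over the shared sweeps. Each term refers to the residual at that time. Then

$$s\sum g\le(1+\eta)^2\big(W_1+s^{-5}W_2+s^3W_3\big)+O_\eta(\ln N).\tag{13}$$

We bound the contribution of one index $i$. Put $\chi_i=\chi(b_i/t_*)$ and $\beta=\max(|b_i|,t_*)$. Then $\sum_i\chi_i\le K'$, and (4) gives

$$\chi(b_i/t)\le\chi_i\min(1,2\beta^2/t^2)\qquad(t\ge t_*).$$

Call a shared sweep *due* if $|b_i|\ge\Gamma t$, and the direct sweep *due* if $|b_i|\ge\Gamma_Nt$. Given $\omega$ and $\omega'$, the index survives $r$ due sweeps with probability at most $\delta^r$.

*The sum $W_1$.* The first due sweep contributes at most $\chi_i$. The later due sweeps contribute at most $2\delta\chi_i$ in expectation.

A shared sweep that is not due has $t>\beta/\Gamma$. The expected number of thresholds $t_m$ in $(\beta/\Gamma,\Gamma\beta]$ is at most $2\ln\Gamma/\ln\Lambda$. The larger thresholds together contribute at most $4\Gamma^{-2}\chi_i$. In the same way, a direct sweep that is not due contributes at most $(2\eta+2\Gamma_N^{-2})\chi_i$ in expectation.

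Summing over $i$ gives $W_1\le K'+W_1'$, where $W_1'\ge0$ and $\mathbb EW_1'\le3\eta K'$.

*The sum $W_2$.* The due sweeps contribute at most $2\chi_i$ in expectation. At most $2s^4+2$ thresholds lie in $(\beta/\Gamma,A^2\beta]$. The larger ones together contribute at most $4\chi_i$. So $\mathbb EW_2\le(2s^4+8)K'$.

*The sum $W_3$.* The sweeps with $\Lambda^3t_m>|b_i|$ together contribute at most $4\Lambda^{-2}\chi_i$. All other shared sweeps are due. Let $m$ be the first of them.

If $m\le m_0-2$, the two preceding sweeps were due as well. If $m\ge m_0-1$, then $|b_i|\ge t_{m_0}\ge t_*\Gamma_N^{1+1/\eta}$, so the direct sweep was due. In both cases $i$ survives until sweep $m$ with probability at most $\delta^2$. Hence $\mathbb EW_3\le(4\Lambda^{-2}+2\delta^2)K'\le19s^{-4}K'$.

Thus $s^{-5}W_2+s^3W_3$ has mean $O(K/s)$. The claim follows from (13), the costs in Lemmas 1 and 6, and $s\ge1/\eta$. ∎

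**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $C$ and $C'$ with the following property. For all $N\ge3$ and $1\le k\le N$, there is a randomized adaptive procedure that takes at most*

$$(3+\varepsilon)k+(\ln N)^{C'}$$

*exact linear measurements and, for each fixed $a\in\mathbb R^N$, achieves $\|a-\hat a\|\le C\sigma_k(a)$ with probability at least $1-\varepsilon$.*

*Proof.* For bounded $N$, measure all coefficients. Otherwise run Algorithm 1. Let $L=O(\ln N)$ be its number of passes, and let $b^{(l)}$ be the residual after $l$ passes. Put $K_l=\lceil\eta^lk\rceil$.

Let $T_0$ hold the indices of the $k$ largest entries of $a$. Let $T_{l+1}$ hold those $i\in T_l$ that satisfy $|b^{(l)}_i|>C_0\sigma_{K_l}(b^{(l)})/\sqrt{K_l}$ and are missed in pass $l$. Lemma 7 gives $\mathbb E|T_l|\le\delta^lk\le\eta^{3l}k$. By Markov's inequality, $|T_l|\le\eta^{2l}k$ holds for all $l\le L$ with probability at least $1-2\eta$. Assume this event. In particular, $T_L$ is empty.

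Let $E_l$ be the energy of $b^{(l)}$ outside $T_l$. Since $|T_l|\le K_l$, we have $\sigma_{K_l}(b^{(l)})^2\le E_l$. Therefore

$$E_{l+1}\le E_l+|T_l|\,C_0^2E_l/K_l\le(1+C_0^2\eta^l)E_l.$$

It follows that

$$\|a-\hat a\|^2=E_L\le\sigma_k(a)^2\prod_{l\ge0}(1+C_0^2\eta^l),$$

and the product converges.

Finally, $\sum_lK_l\le k/(1-\eta)+L$. Apply Markov's inequality to the sum of the variables $Y$ from Lemma 7. Except with probability $\sqrt\eta$, the total number of measurements is at most $(3+O(\sqrt\eta))k+(\ln N)^{O_\eta(1)}$. We stop the procedure if it would exceed this budget. Its failure probability is then at most $\sqrt\eta+3\eta$. Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. ∎

### B. Three Measurements per Coefficient Are Necessary

The notation of this subsection is independent of the algorithm. Consider a deterministic adaptive procedure with $M\le N$ measurements. By Gram–Schmidt orthogonalization, we may assume that its sensing vectors are orthonormal. They form the rows of a matrix $V=V(y)$, which is determined by the outcome $y\in\mathbb R^M$.

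If $a\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, the outcome has the density

$$p_\Sigma(y)=(2\pi)^{-M/2}\det(V\Sigma V^T)^{-1/2}\exp\big(-\tfrac12y^T(V\Sigma V^T)^{-1}y\big).\tag{14}$$

This holds because each measurement, given the earlier outcomes, has the same conditional law as it would have for fixed sensing vectors.

Let $\Pi_S$ be the projection onto the coordinates in $S$. The next lemma says that coefficients of variance $P$ in unit noise reveal at most about $\frac13\log_2P$ bits of their positions per measurement.

**Lemma 8.** *Let $P\ge1$ and $0<\zeta<1$. There is a probability density $Q$ on $\mathbb R^M$ with the following property. Let $|S|=k$, let $v$ be supported on $S$, and let $y$ be the outcome on the input $v+w$. Then*

$$p_{I+P\Pi_S}(y)\le P^{(M+1+\zeta k)/3}\,(2/\zeta)^M\exp\Big(\frac{3\|v\|^2}{2P}+\|Vw\|^2\Big)\,Q(y).$$

*Proof.* Put $L=P^{2/3}$. Let the random set $T$ contain each index independently with probability $L/P=P^{-1/3}$. Define

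$$\Sigma_T=\zeta^{-2}(LI+P\Pi_T),\qquad Q=\mathbb E_T\,p_{\Sigma_T}.$$

Now fix $S$, $v$ and $w$, which also fixes $y$ and $V$. Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $PV\Pi_SV^T$, and suppose that $r$ of them exceed $L$. Let $W$ be the span of the corresponding $r$ right singular vectors of $V\Pi_S$.

*A sparser explanation of $y$.* Consider all $\alpha\in[0,1/\zeta]^S$ with $\sum_i\alpha_i=k$ for which the vector $((\alpha_i-1)v_i)_{i\in S}$ is orthogonal to $W$. This polytope contains the all-ones vector and is cut out of a cube by $r+1$ equations. At a vertex, at most $r+1$ coordinates lie strictly between $0$ and $1/\zeta$, and at most $\zeta k$ equal $1/\zeta$.

For such a vertex put $v'_i=\alpha_iv_i$. The support $S'$ of $v'$ has at most $r+1+\zeta k$ elements. Both $v'$ and $v-v'$ have norm at most $\|v\|/\zeta$. Since $v-v'$ is orthogonal to $W$,

$$\|V(v-v')\|^2\le\frac{L\|v\|^2}{P\zeta^2}.$$

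*The exponent.* If $y=Bu$ and $BB^T$ is invertible, then $y^T(BB^T)^{-1}y\le\|u\|^2$. For $T\supseteq S'$, apply this with $B=\zeta^{-1}[\sqrt P\,V\Pi_T,\ \sqrt L\,I]$. We obtain

$$y^T(V\Sigma_TV^T)^{-1}y\le\frac{\zeta^2\|v'\|^2}P+\frac{\zeta^2\|V(v-v')+Vw\|^2}L\le\frac{3\|v\|^2}P+2\|Vw\|^2.$$

*The determinant.* The event $T\supseteq S'$ has probability $P^{-|S'|/3}$, and

$$\mathbb E[V\Sigma_TV^T\mid T\supseteq S']\preceq\zeta^{-2}\big(2LI+PV\Pi_SV^T\big).$$

The function $\det(\cdot)^{-1/2}$ is convex and decreasing on positive definite matrices. Jensen's inequality and (14) therefore give

$$\frac{p_{I+P\Pi_S}(y)}{Q(y)}\le P^{(r+1+\zeta k)/3}\,\zeta^{-M}\prod_{j=1}^M\Big(\frac{2L+\lambda_j}{1+\lambda_j}\Big)^{1/2}\exp\Big(\frac{3\|v\|^2}{2P}+\|Vw\|^2\Big).$$

Each fraction in the product is at most $3$ if $\lambda_j>L$, and at most $3L$ otherwise. The product is thus at most $3^{M/2}P^{(M-r)/3}$. The rank $r$ cancels, and the lemma follows. ∎

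**Theorem 2.** *Let $0<\rho<3$ and $0\le\gamma<(3-\rho)/(2\rho)$. There is $c>0$ such that the following holds whenever $k$ and $N/k$ are large enough in terms of $\rho$ and $\gamma$. For every randomized adaptive procedure with at most $\rho k$ linear measurements, there is $a\in\mathbb R^N$ with*

$$\mathbb P\big(\|a-\hat a\|\le(N/k)^\gamma\sigma_k(a)\big)\le e^{-ck}.$$

*Proof.* Choose $\gamma'>\gamma$ with $\rho(1+2\gamma')<3$. Then choose $\zeta>0$ with

$$2\zeta+(1+2\gamma')(\rho+2\zeta)/3<1.\tag{15}$$

Put $d=\lfloor N/k\rfloor$ and $P=d^{1+2\gamma'}$. Take $k$ disjoint blocks of $d$ indices, and let $S$ contain one uniformly random index from each. Given $S$, let $a=v+w$ with independent $v\sim\mathcal N(0,P\Pi_S)$ and $w\sim\mathcal N(0,I)$. By averaging, it suffices to bound the success probability on this input for a deterministic procedure with exactly $M=\lfloor\rho k\rfloor$ measurements.

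Given $v$, the entries of $Vw$ are independent standard Gaussians. This is because each sensing vector is orthogonal to the earlier ones and is determined by their outcomes. Except with probability $e^{-\Omega(k)}$, we therefore have

$$\|w\|^2\le2N,\quad\|v\|^2\le2kP,\quad\|Vw\|^2\le6k,\quad\#\{i\in S:v_i^2<\zeta^2P\}\le\zeta k.\tag{16}$$

On this event, Lemma 8 gives $p_{I+P\Pi_S}(y)\le\Theta\,Q(y)$, where

$$\Theta=P^{(M+1+\zeta k)/3}(2/\zeta)^Me^{9k}.$$

Suppose that (16) holds and the procedure succeeds. Since $\sigma_k(a)\le\|w\|$, for large $d$ we have

$$\|\hat a-v\|^2\le8k(N/k)^{1+2\gamma}\le\zeta^3kP/2.$$

Let $\hat S(y)$ select an index of largest $|\hat a_i|$ in each block. A block in which it misses $i\in S$ contributes at least $v_i^2/2$ to $\|\hat a-v\|^2$. So $\hat S(y)$ and $S$ differ in at most $2\zeta k$ blocks.

For each $y$, at most $2^kd^{2\zeta k}$ of the $d^k$ possible sets $S$ are this close to $\hat S(y)$. The probability of success together with (16) is therefore at most

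$$d^{-k}\,2^kd^{2\zeta k}\int\Theta\,Q(y)\,dy=2^kd^{-(1-2\zeta)k}\,\Theta.$$

For $k\ge1/\zeta$, inequality (15) shows that this is at most $e^{O(k)}d^{-\Omega(k)}$. For large $d$ it is at most $e^{-k}$. ∎

**Corollary 1.** *Let $k=k(N)$ satisfy $k/N\to0$ and $\ln k/\ln\ln N\to\infty$. Stable adaptive recovery from $\rho k$ measurements is possible for all large $N$ if $\rho>3$, and impossible if $\rho<3$.*

*Proof.* The additive term in Theorem 1 is $o(k)$, which gives the first claim. The second is Theorem 2 with some $\gamma>0$. ∎

### C. Application of Theorem 1 to the Signal Models

*1) Exponential model.* Let the sorted magnitudes decay geometrically with a fixed base larger than $1$. When SHS succeeds, every uncollected coefficient has modulus at most $C\sigma_k(a)$. Take $k=\min(N,K+k_0)$, where $k_0$ is a constant depending on the base and on $\varepsilon$. Then all $K$ largest coefficients are collected with probability at least $1-\varepsilon$, from $(3+\varepsilon)K$ measurements plus a polylogarithmic term. The guarantee for $K$-AHS in [1] requires a base of at least $2$.

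*2) Power law model.* Let the $n$-th largest magnitude be at most $n^{-\alpha}$, where $\alpha>1/2$. Then $\sigma_k(a)\le k^{1/2-\alpha}/\sqrt{2\alpha-1}$. Once the number $M$ of measurements exceeds a fixed power of $\ln N$, SHS has error $O_\alpha(M^{1/2-\alpha})$ with probability at least $0.9$. This is the rate of best $M$-term approximation for the model, with no logarithmic loss.

## V. Conclusion and Discussion

For $k=o(N)$ larger than every power of $\ln N$, stable adaptive sensing costs three measurements per coefficient. Above this threshold, a hierarchical procedure that reads coefficients directly comes within a constant factor of the best $k$-term error. Below it, no adaptive procedure avoids a loss that is polynomial in $N/k$.

The result is a statement about fundamental limits, and we report no experiments. The constants of Theorem 1 are very large. SHS also needs exact measurements, weights with a wide dynamic range and many rounds of adaptivity, whereas $K$-AHS uses plain sums from a stored collection.

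We have not determined the best cost per coefficient for a prescribed factor $C$, nor the exact exponent of the loss below the threshold. Some restriction on $k$ is unavoidable, since $\Omega(\log\log N)$ measurements are needed even for $k=1$ [9].
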